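# The Critical Order of Smoothing in Smooth Amplitude Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth amplitude flow (SAF) solves phase retrieval by minimizing a loss in which $|t|$ is replaced by $(|t|^k+\gamma^k)^{1/k}$. The exponent $k$ has so far been chosen by experiment. We show that it can decide whether the number $m$ of real Gaussian measurements needed to remove all spurious local minima is linear or exponential in the dimension $n$. For $2\le k\le5$ and any $\gamma>0$, $m\ge Cn$ suffices. For $\gamma=1$ and every large fixed $k$, the loss has, with high probability, exponentially many nondegenerate spurious minima whenever $Cn\le m\le e^{cn}$, and none when $m\ge e^{Cn}$. The number five is sharp among general smoothings: all that are flat to order at most five at zero need only linearly many measurements, while at every higher order there is one that needs exponentially many.

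## 1 Introduction

Phase retrieval is the task of finding a signal from the magnitudes of linear measurements. In the real Gaussian model one observes
$$b_i=|a_i'x|,\qquad i=1,\dots,m,$$
where $x\in\mathbb R^n\setminus\{0\}$ is fixed and the $a_i$ are independent $\mathcal N(0,I_n)$ vectors. Luo and Wang [1] proposed to recover $\pm x$ by minimizing
$$\ell_{\rm SAF}(z)=\frac1{2m}\sum_{i=1}^m\Big(\big(|a_i'z|^k+\gamma^kb_i^k\big)^{1/k}-(1+\gamma^k)^{1/k}b_i\Big)^2,\qquad k\ge2,\ \gamma>0.\tag{1}$$

All members of this family have the same global minimizers, and their Hessians there agree up to a scalar. Luo and Wang selected $k=4$, $\gamma=1$ numerically, and gave a planar example in which smoothing removes the spurious minima of the amplitude loss. We ask how the exponent affects the number of measurements needed to remove them all.

### 1.1 Prior art

Convergence from a spectral initial point was studied in [1] for $k=4$ and by Gao, Sun, Wang and Xu [2] for $k=2$.

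Sun, Qu and Wright [3] proved that the intensity loss has no spurious minima when $m\gtrsim n\log^3n$. This was improved to $n\log n$ in [4]. Li, Cai and Wei [5] and Cai, Huang, Li and Wang [6, 7] reached $m\gtrsim n$ with other losses. The closest result is [6], which treats a piecewise quadratic smoothing whose width is proportional to $b_i$. In these works the origin is a quadratic or conical peak. For (1) with $k>2$ the Hessian vanishes at the origin, so neither those analyses nor the transfer from population to sample in [8] applies there.

Less is known about when spurious minima are present. The rigorous Kac–Rice formulas of [9, 10, 11] concern expected counts, which can exclude minima but do not show that they exist. Wang, Díaz and Jiang [12] proved that the nonsmooth robust loss has spurious minima with probability bounded away from zero when $n\ge4$ is fixed and $m\to\infty$. Those minima are created by kinks.

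### 1.2 This work

We prove that the number of measurements needed is linear for smoothings of order at most five. This includes the loss recommended in [1]. At higher orders it is at most exponential, and this bound is attained. The exponential examples include real analytic losses with bounded curvature whose expectations have no spurious minima.

The existence proof borrows several ideas. These are the second moment method for symmetric perceptrons [13] and for critical points [14], comparison with a planted model [15], and the use of concentration to strengthen a weak second moment bound [16]. The population argument is in the spirit of the unimodality of the Cauchy likelihood [17].

Section 2 defines the class of losses and explains the mechanism. Section 3 states the theorems and derives them from lemmas proved in the appendices.

A prime denotes the transpose of a vector or matrix and the derivative of a function. The norm $\|\cdot\|$ is the Euclidean or operator norm. For a matrix $G$, $G_i$ is its $i$th row and $G_I$ is the submatrix with rows in $I$. Unless stated otherwise, $c,C>0$ depend only on the loss profile and may change between occurrences. We assume $n\ge2$ and, by scaling, $\|x\|=1$.

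## 2 Smooth amplitude losses

### 2.1 The loss function and its order

We consider losses
$$\ell(z)=\frac1m\sum_{i=1}^mb_i^2\,\psi(t_i),\qquad t_i=\frac{a_i'z}{b_i}.$$
An even $C^2$ function $\psi$ is a *profile of order* $k\ge2$ if it has the following three properties.

**Property 1.** $\psi'<0$ on $(0,1)$, $\psi'>0$ on $(1,\infty)$, and $\psi''(1)>0$.

**Property 2.** $\psi''$ has a finite positive limit at infinity.

**Property 3.** $\psi''(t)/|t|^{k-2}$ has a finite negative limit at zero.

A smooth substitute $g$ for $|t|$ gives $\psi=\frac12(g-g(1))^2$. The loss (1) comes from $g_{k,\gamma}(t)=(|t|^k+\gamma^k)^{1/k}$ and has order $k$.

We call a profile *steep* if it also has the next property. The small absolute constant $\delta_0$ and the constants $c_p>0$ are fixed by the proof in Appendix B.

**Property 4.** For some $p\in(5,6]$, $0<\delta\le\delta_0$ and $\kappa\le c_p\delta^{100}$,
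$$\tfrac1{10}\le\psi''(t)\le3\quad(|t|\ge1-\delta),\qquad|\psi''(t)|\le\kappa|t|^{p-2}\quad(|t|\le0.995).$$

Appendix C shows that $g_{k,1}$ gives a steep profile for all $k\ge k_0$, an absolute constant. It also shows that, for every $k>5$, a suitable mixture $(1-\vartheta)g_{k_1,1}+\vartheta g_{k,1}$ gives a steep profile of order exactly $k$.

By Property 1, the origin is a strict local maximum once the $a_i$ span $\mathbb R^n$. A *spurious point* is a point $z\notin\{0,\pm x\}$ with $\nabla\ell(z)=0$ and $\nabla^2\ell(z)\succeq0$. The landscape is *benign* if there is no such point.

### 2.2 Where the number five comes from

Put $d=n-1$. After rotating, changing signs and relabeling, we may assume
$$x=e_1,\qquad a_i'=(b_i,G_i),\qquad b_1\le\dots\le b_m,$$
where $G$ is a standard Gaussian $m\times d$ matrix independent of $b$. Write $z=(s,w)$ and $\sigma=\|w\|$, so that $t_i=s+G_iw/b_i$.

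The following heuristic motivates the proofs. Take $s=0$ and $\sigma$ small. The roughly $m\sigma$ measurements with $b_i\lesssim\sigma$ contribute at most about $m\sigma^3$ to the curvature $m\,\partial_s^2\ell=\sum b_i^2\psi''(t_i)$. The others contribute about
$$-m\sigma^{k-2}\int_\sigma^1b^{4-k}\,db.$$
For $k\le5$ the negative term dominates as $\sigma\to0$. For $k>5$ it need not. The landscape at distance $n/m$ from the origin is then governed by the $O(n)$ smallest measurements, however large $m$ is. For steep profiles we find minima close to slightly more than $n$ facets of the PhaseMax polytope $\{z:|a_i'z|\le b_i\}$ of [18].

To work at this scale, set
$$(B,v)=\frac{2m}{\sqrt\pi\,d}(b,w),\qquad\phi_j(y)=B_j^2\psi(y/B_j),\qquad F(s,v)=\sum_j\phi_j(sB_j+G_jv).\tag{2}$$
Then $F(s,v)$ is a constant positive multiple of $\ell(s,w)$. For a vector $y$, we write $\phi'(y)=(\phi_j'(y_j))_j$.

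## 3 Theoretical guarantees for the landscape

**Theorem 1.** *Let $\psi$ be a profile of order $k\in[2,5]$. If $m\ge Cn$, the landscape is benign with probability at least $1-Ce^{-cn}$.*

**Theorem 2.** *Let $\psi$ be steep and $Cn\le m\le e^{cn}$. With probability tending to one as $n\to\infty$, uniformly in $m$, the loss has at least $e^{cn}$ spurious local minima with positive definite Hessian. This applies to (1) with $\gamma=1$ and any $k\ge k_0$, and to some profile of each order $k>5$.*

**Theorem 3.** *Let $\psi$ be a profile of order $k>5$. If $m\ge Cn$, then with probability at least $1-Ce^{-cn}$ every spurious point satisfies*
$$c\,\frac nm\le\|w\|\le C\,\frac nm,\qquad|s|\le C\Big(\frac nm\Big)^{3/(k-2)}.\tag{3}$$
*If $m\ge e^{Cn}$, the landscape is benign with probability at least $1-Ce^{-cn}$.*

Thus a steep profile needs $e^{\Theta(n)}$ measurements. Until then, extra measurements move the spurious minima toward the origin without removing them all.

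*Proof of Theorems 1 and 3.* Lemma 3 provides a radius $r_0$ within which there are no spurious points if $k\le5$, and only points satisfying (3) if $k>5$. Lemma 2 excludes spurious points outside this radius. Lemma 4 excludes critical points satisfying (3) when $m\ge e^{Cn}$. ∎

*Proof of Theorem 2.* Lemma 7 gives exponentially many separated points $v$ of norm $1+o(1)$ and an exponentially small $\eta$ such that
$$\|\nabla F(0,v)\|=O(\sqrt n\,\eta),\qquad\nabla^2F\succeq c\,nI\ \text{ within distance }\eta\text{ of }(0,v).$$
By Taylor's formula, $F$ is larger on the boundary of each such ball than at its center. Each ball therefore contains a local minimum with positive definite Hessian. The balls are disjoint and miss the axis $v=0$, which contains $0$ and $\pm x$. The last assertion is proved in Appendix C. ∎

## 4 Conclusion

Every profile of order $k$ has a benign landscape with linearly many measurements if and only if $k\le5$. The choice $k=4$ in [1] is on the safe side, whereas large exponents in the same family need exponentially many measurements.

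Our $k_0$ is large and has not been computed. We do not locate the transition within the unmixed family (1) for $5<k<k_0$. We also do not estimate how often gradient descent reaches the spurious minima. They lie far from $\pm x$, so they are compatible with local convergence from a spectral initial point.

## Appendix A. Supporting lemmas for Theorems 1 and 3

We use the Chernoff, Hoeffding, Bernstein, Berry–Esseen and Vapnik–Chervonenkis inequalities in their usual forms. We also use the following bound [19]. With probability at least $1-2e^{-t^2/2}$, the singular values of a standard Gaussian $N\times d$ matrix lie in
$$[\sqrt N-\sqrt d-t,\ \sqrt N+\sqrt d+t].\tag{4}$$
Throughout this appendix $m\ge Cn$.

**Lemma 1.** *With probability at least $1-Ce^{-cn}$, the following hold with absolute constants.*

*(a) $b_j\ge cj/m$ for $j\ge n/2$, $b_j\le Cj/m$ for $n/2\le j\le m/2$, and $\|b\|^2\le2m$.*

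*(b) $\|G_{\{1,\dots,j\}}\|^2\le Cj$ for $j\ge n/2$, and $\|G_j\|^2\le C(n+\log j)$ for all $j$.*

*(c) For $Cn\le j\le m/2$ and every unit vector $e$, at least $j/10$ indices $i\in(j,2j]$ satisfy $1\le G_ie\le2$.*

*(d) Let $J\in\{n,2n,4n,\dots\}$ and let $L\ge0$ be an integer. If $I\subset(2^LJ,m]$ and $|I\cap(2^lJ,2^{l+1}J]|\le2^{-l/5}J$ for all $l$, then $\|G_I\|^2\le C(n+2^{-L/10}J)$.*

*Proof.* Part (a) follows from Chernoff bounds and part (b) from (4), summed over $j$. The slabs in (c) have Gaussian measure above $0.13$ and VC dimension $O(n)$, so (c) fails for a given $j$ with probability at most $Ce^{-cj}$.

The sets in (d) have size at most $C2^{-L/5}J$. Their number is at most
$$\prod_{l\ge L}(e2^{6l/5})^{2^{-l/5}J}\le\exp(C2^{-L/10}J).$$
By (4), the claim fails for given $J,L$ with probability at most $\exp(-n-2^{-L/10}J)$. Nonempty sets occur only when $2^{L/5}\le J$, so these probabilities sum to at most $Ce^{-n}$. ∎

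**Lemma 2.** *Fix $r_0>0$, and let the constants depend on it. With probability at least $1-Ce^{-cn}$, no spurious point has $\|z\|\ge r_0$.*

*Proof.* The expectation $\bar\ell=\mathbb E\ell$ is $C^2$ and is a function of $(s,\sigma)$ that does not depend on $n$. On the axis $\sigma=0$ it equals $\psi(s)$, so its only critical points there are $0$ and $\pm x$.

For $\sigma>0$, the law of $t_i$ weighted by $b_i^2$ has density
$$K(t)=\frac{2\sigma^3}{\pi((t-s)^2+\sigma^2)^2}.$$
Put $K_+(t)=K(t)+K(-t)$, $Q=t^2+s^2+\sigma^2$ and $R(t)=4/(Q+4s^2t^2/Q)$. Then $K(t)-K(-t)=stR(t)K_+(t)$, so
$$\langle\nabla\bar\ell,z\rangle=\int_0^\infty t\psi'K_+\,dt,\qquad\partial_s\bar\ell=s\int_0^\infty R\,t\psi'K_+\,dt.$$
The function $R$ is strictly decreasing on $(0,\infty)$. At a critical point the first integral vanishes, so the second equals $\int_0^\infty(R-R(1))t\psi'K_+$. This is negative by Property 1. Hence every critical point with $\sigma>0$ has $s=0$ and $\partial_s^2\bar\ell<0$.

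Also $\nabla^2\bar\ell(\pm x)=\psi''(1)I$. Since $\psi''$ is bounded and uniformly continuous, $\nabla^2\bar\ell$ has a modulus of continuity independent of $n$.

We now pass to the sample. Property 2 gives $t\psi'(t)\ge ct^2-C$, so by (4) all critical points lie in a ball of constant radius. We claim that on this ball $\|\nabla^2\ell-\nabla^2\bar\ell\|$ is below any prescribed constant when $m/n$ is large enough.

Bernstein's inequality gives this on a $\theta^3$-net, for fixed small $\theta$. When $z$ moves by $\theta^3$, at most $2\theta^2m$ of the $a_i'z$ move by more than $\theta^2$, and at most $\theta m$ of the $b_i$ are below $\theta$. So all but $3\theta m$ of the $t_i$ move by at most $\theta$. By (4) and a union bound,
$$\Big\|\sum_{i\in I}a_ia_i'\Big\|\le C\big(n+m\theta\log(1/\theta)\big)\qquad\text{whenever }|I|\le3\theta m.$$
This proves the claim. Integrating from $0$ gives the same closeness for gradients.

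Thus $\ell$ is strongly convex in fixed balls around $\pm x$. Elsewhere in $\{r_0\le\|z\|\le C\}$, compactness in $(s,\sigma)$ gives $\|\nabla\bar\ell\|\ge c$ or $\partial_s^2\bar\ell\le-c$. Either alternative excludes a spurious point. ∎

**Lemma 3.** *There is $r_0>0$ such that, with probability at least $1-Ce^{-cn}$, a spurious point with $\|z\|\le r_0$ can exist only if $k>5$, and then satisfies (3).*

*Proof.* By Property 3, there is $t_*\in(0,1)$ such that
$$\psi''(t)\le-c|t|^{k-2},\qquad\chi(t):=\psi''(t)-4t\psi'(t)<0\qquad(0<|t|\le t_*).$$
Take $r_0\le t_*/2$. Let $z$ be a spurious point in the ball and put $I=\{i:|t_i|>t_*\}$.

*Step 1: the lower bound on $\sigma$.* Suppose $|I|<n$, and choose $e\ne0$ orthogonal to all $a_i$ with $i\in I$. Every term of $e'\nabla^2\ell(z)e$ is then nonpositive. By general position and $m\ge2n-1$, some $i$ has both $a_i'e\ne0$ and $a_i'z\ne0$, and its term is negative. Hence $|I|\ge n$.

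For $i\in I$ we have $|G_iw|\ge t_*b_i/2$. Lemma 1(a,b) gives
$$|I\cap(j,2j]|\le Cm^2\sigma^2/j\qquad(j\ge n/2).\tag{5}$$
Summing over dyadic blocks, $n\le n/2+Cm^2\sigma^2/n$. So $\sigma\ge cn/m$.

*Step 2: curvature along $x$.* By (5) and Step 1, Lemma 1(d) applies to the tails of $I$ with some $J\asymp m\sigma$. With Lemma 1(b), this gives
$$\sum_{i\in I}b_i^2\le Cm\sigma^3,\qquad\sum_{i\in I,\ i>2^LJ}b_i^2\le C\sigma^2(n+2^{-L/10}m\sigma).\tag{6}$$

Let $j$ be a power of two with $C_1m\sigma\le j\le m/4$, where $C_1$ is large. Apply Lemma 1(c) to $e=\pm w/\sigma$, with the sign of $s$. It gives $j/10$ indices in $(j,2j]$ with $|s|+\sigma/b_i\le|t_i|\le t_*$. Therefore
$$0\le m\,\partial_s^2\ell(z)\le Cm\sigma^3-c\sum_j\frac{j^3}{m^2}\Big(|s|+\frac{m\sigma}j\Big)^{k-2}.$$
There are at least $\log_2(1/\sigma)-C$ terms. If $k\le5$, each is at least $m\sigma^3$, which is impossible for small $r_0$. If $k>5$, the largest $j$ gives $|s|^{k-2}\le C\sigma^3$.

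*Step 3: the upper bound on $\sigma$.* Let $k>5$. Integration by parts and Property 1 give
$$\int_0^\infty\chi(t)t^{-4}dt=4\int_0^\infty\psi'(t)(1-t^2)t^{-5}dt<0.$$
Since $\chi\to-\infty$ at infinity, there is an even bounded Lipschitz function $\bar\chi\ge\chi$ that vanishes near zero and has $\int_0^\infty\bar\chi\,t^{-4}dt<0$.

Suppose $\sigma\ge C_2n/m$, and let $\beta$ be the power of two with $\beta\le\sigma<2\beta$. For any $M$,
$$0\le m\big(\partial_s^2\ell-4\langle\nabla\ell,z\rangle\big)\le\sum_{b_i\le M\beta}b_i^2\bar\chi(t_i)+C\sum_{i\in I,\ b_i>M\beta}b_i^2.\tag{7}$$
For fixed $z$, divide the mean of the first sum by $m\sigma^3$. As $r_0\to0$ and then $M\to\infty$, the ratio tends uniformly to
$$\sqrt{2/\pi}\ \mathbb E|\xi|^3\int_0^\infty\bar\chi(t)t^{-4}dt=:-3c_0<0,\qquad\xi\sim\mathcal N(0,1).$$

Before ordering, the summands are independent, bounded by $CM^2\beta^2$, and nonzero with probability at most $M\beta$. Outside probability $2e^{-c_Mm\beta}$, the sum is therefore at most $-2c_0m\sigma^3$ and has at most $2Mm\beta$ terms. By Lemma 1(b), it is then $C_Mm\beta^3$-Lipschitz in $(s,w/\beta)$. If $C_2$ is large, a net of size $C_M^n$ for each $\beta$ shows that the sum is at most $-c_0m\sigma^3$ for all the $z$ in question.

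If $M\ge C2^L$ and $r_0$ is small, then $b_i>M\beta$ implies $i>2^LJ$. By (6), the last term of (7) is at most $C(C_2^{-1}+2^{-L/10})m\sigma^3$. Choosing $L,M,r_0,C_2$ in that order contradicts (7). ∎

**Lemma 4.** *Let $k>5$ and $m\ge e^{Cn}$. With probability at least $1-Ce^{-cn}$, no critical point satisfies (3).*

*Proof.* Work on the event of Lemma 1, in the variables (2). Put $\eta_0=(n/m)^{3/(k-2)}$. We have $|\psi''(t)|\le C\min(1,|t|^{k-2})$. For $|s|\le C\eta_0$ and $\|v\|\le C$, this gives
$$\|\nabla^2F\|\le Cn^2+Cn\sum_{j>n}\big(B_j^2|s|^{k-2}+\|G_j\|^{k-2}B_j^{4-k}\big)\le n^C.$$

We also have $\|\nabla_v^2F(0,v)\|\le Cn$. Indeed, in the block $(2^ln,2^{l+1}n]$ at most $2^{-l/5}n$ indices have $|G_jv|>C2^{3l/5}$. Lemma 1(d) handles all of these together. The other indices in the block have $|\psi''(t_j)|\le C2^{-6l/5}$ and contribute at most $Cn2^{-l/5}$.

Let $\eta=n^C\eta_0<1$, and take an $\eta$-net of $\{c\le\|v\|\le C\}$ with $(C/\eta)^d$ points. A critical point satisfying (3) yields a net point with
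$$\|\nabla_vF(0,v)\|\le Cn\eta,\qquad|\partial_sF(0,v)|\le n^C\eta.$$
Fix $b$ and a net point $v$. Write $u=Gv$ and $f=\phi'(u)$. Apply Lemma 1(c) with $j$ a large constant multiple of $n$. It supplies $cn$ indices with $t_i\in[c,t_*]$ and $cn$ with $t_i\in[-t_*,-c]$, all having $B_i\asymp1$. In particular $\|f\|\ge c\sqrt n$.

Given $u$, the part of $\nabla_vF=G'f$ orthogonal to $v$ is $\mathcal N(0,\|f\|^2I_{d-1})$. Its norm is at most $Cn\eta$ with probability at most $(C\eta)^{d-1}$.

In addition, both $|\langle f,u\rangle|$ and $|\langle f,B\rangle|$ must be at most $n^C\eta$. Choose one index of each sign, in at most $Cn^2$ ways, and fix the other coordinates of $u$. On the corresponding rectangle, the map to $(\langle f,u\rangle,\langle f,B\rangle)$ has a Jacobian matrix with sign pattern $\left(\begin{smallmatrix}-&+\\-&-\end{smallmatrix}\right)$ and entries bounded away from zero. The map is therefore injective, with determinant at least $c$. So this event has probability at most $n^C\eta^2$.

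The union bound gives $(C/\eta)^d(C\eta)^{d-1}n^C\eta^2\le C^n\eta_0\le e^{-n}$. ∎

## Appendix B. Supporting lemmas for Theorem 2

Here $\psi$ is steep with parameters $\delta,p,\kappa$. The constants $c,C$ are now absolute, and $C_p$ depends only on $p$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They may depend on $\psi$ and are uniform over $C(\delta)n\le m\le e^n$.

### B.1 The planted values

By Chernoff bounds, with probability $1-o(1)$ we have $B_m\le m$ and
$$B_j\ge(1-\delta)\sqrt2\,j/d\quad(j\ge\delta^{10}d),\qquad B_j\le(1+\delta)\sqrt2\,j/d\quad(\delta^{10}d\le j\le2d).$$
We condition on such a $B$.

Split the first indices into consecutive groups $S_0,S,S_1$, with
$$|S_0|=|S_1|=\lceil\delta^{10}d\rceil,\qquad|S|=N=\lceil(1+\delta)d\rceil.$$
Their union is the *active* set $\mathcal A$. The other indices are *idle*. Let $B_{\mathcal A}$ be $B$ with its idle entries set to zero.

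Put $\epsilon=\delta^{30}$. We define a law $\nu$ for the desired value $u$ of $Gv$, and always write $f=\phi'(u)$. The coordinates of $u$ are independent and symmetric.

- For $j\in S$, draw $f_j\sim\mathcal N(0,\epsilon^2)$ conditioned on $|f_j|\le\epsilon/\delta$, and an independent uniform sign $\varsigma_j$. Let $u_j$ be the solution of $\phi_j'(u_j)=f_j$ with $|u_j-\varsigma_jB_j|\le10|f_j|$.
- For $j\in S_0$, let $|u_j|-B_j$ be uniform on $[\epsilon,2\epsilon]$.
- For $j\in S_1$, do the same with probability $\pi_0$, and otherwise use $[-2\epsilon,-\epsilon]$.
- For idle $j$, let $u_j$ be standard normal conditioned on $|u_j|\le T_j=\min(1.4j/d,\ 4+\log(j/d))$.

Call $y$ *safe* if $\|y-u\|_\infty\le\epsilon/2$ for some $u$ in the support of $\nu$. At a safe $y$, Property 4 gives $\phi_j''(y_j)\ge1/10$ on $\mathcal A$. It also gives $|\phi_j''(y_j)|\le\omega_j$, where $\omega_j=3$ on $\mathcal A$ and $\omega_j=C\kappa(T_j/B_j)^{p-2}$ elsewhere. Since $p>5$,
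$$\sum_{\rm idle}\omega_jB_j^2\le C_p\kappa d.$$

Let $\bar f_j$ be the largest possible value of $|f_j|$. For idle $j$ we have $\bar f_j\le C\kappa T_j^4/B_j^3$. Hence
$$\sum_{\rm idle}\bar f_jB_j\le C\kappa d,\qquad\max_{j\notin S}\bar f_j\le6\epsilon,\qquad\sum_{j\notin S}\bar f_j^2\le C\delta^{10}\epsilon^2d.\tag{8}$$

The indices outside $S_1$ contribute at most $C(\epsilon^2+\epsilon\delta^{20}+\kappa)d$ in absolute value to $\mathbb E\langle f,u\rangle$. As $\pi_0$ varies, the contribution of $S_1$ covers the interval between $\pm\epsilon\delta^{10}d/10$. We fix $\pi_0$ so that $\mathbb E\langle f,u\rangle=0$.

Let $\mathcal U$ be the set of $u$ in the support of $\nu$ for which
$$\|f_S\|^2\ge(1-\delta^2)N\epsilon^2,\qquad|\langle B_{\mathcal A},u\rangle|\le\sqrt n\log n,\tag{9}$$
$$|\langle f,u\rangle|,\quad|\langle f,B_{\mathcal A}\rangle|,\quad|\langle f,B-B_{\mathcal A}\rangle|\ \le\ n^{0.4}.\tag{10}$$

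Then $\nu(\mathcal U)\ge1/n$ for large $n$. To see this, consider a centered sum of independent $O(1)$-bounded variables with variance $V=O(n)$. It lies in $[-n^{0.4},n^{0.4}]$ with probability at least of order $n^{-0.1}$. This follows from Chebyshev's inequality if $V\le n^{0.8}/2$, and from Berry–Esseen otherwise.

Apply this first to $\langle f,u\rangle$, which depends only on the $|u_j|$. Given these moduli, the other two sums in (10) involve disjoint sets of independent signs, so it applies to each. By Hoeffding's inequality, (9) fails with superpolynomially small probability.

### B.2 The second moment

Let $u,\tilde u$ be independent samples from $\nu$, and let $\rho$ be the cosine of the angle between $f$ and $\tilde f$. For $|q|<1$, put $h=\sqrt{1-q^2}$ and
$$M_q(y,\tilde y)=\frac1h\exp\frac{2qy\tilde y-q^2(y^2+\tilde y^2)}{2h^2}.$$
This is the density of a standard normal pair with correlation $q$, relative to an independent pair. For vectors, $M_q$ denotes the product over coordinates.

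**Lemma 5.** *Uniformly in $q$,*
$$h^d\,\mathbb E\Big[\mathbf 1_{\{u,\tilde u\in\mathcal U\}}M_q(u,\tilde u)\,(1-\rho^2)^{-d/2}e^{\delta d(q^2+\rho^2)/16}\Big]=O(h^{-2}).$$

*Proof.* By symmetry, take $q\ge0$. Put $Z_j=\mathbb EM_q(u_j,\tilde u_j)$.

*Step 1: the factors $Z_j$.* For idle $j$, let $p_j=\mathbb P(|\xi|\le T_j)$ with $\xi$ standard normal. An even function has no linear Hermite term, so $Z_j\le1+q^2(1-p_j)/p_j$. We have $p_j>0.838$ and
$$\frac1d\sum_{\rm idle}(1-p_j)\le\int_1^\infty\big[\mathbb P(|\xi|>1.4y)+\mathbb P(|\xi|>4+\log y)\big]dy<0.0525.$$
Thus $\sum_{\rm idle}\log Z_j\le0.063\,dq^2$.

For active $j$, averaging over signs gives
$$Z_j\le h^{-1}\mathbb Ee^{\Gamma(|u_j\tilde u_j|)},\qquad\Gamma(y)=\log\cosh(qy/h^2)-q^2y/h^2.$$
On $[0,3]$ we have $|\Gamma(y)|+|y\Gamma'(y)|\le Cq^2$. For $q\le1/2$ this is immediate. For $q\ge1/2$, write $\Gamma=(\log\cosh a-a)+(1-q)a$ with $a=qy/h^2$, and note that $(1-q)a\le y$.

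On $S_0\cup S_1$, the density of $u_j$ relative to the standard normal is at most $C/\epsilon$, so also $Z_j\le C/\epsilon$. The two bounds give $\log Z_j\le Cq^2\log(1/\delta)$ there.

On $S$, the product $|u_j\tilde u_j|$ is within a factor $1\pm C\delta$ of $2(j/d)^2$. We claim that
$$\bar\Gamma:=\int_0^1\Gamma(2t^2)\,dt\le-0.075q^2.$$
Put $X=2q/h^2$. If $X\le1$, then $h^2>0.8$ and $\bar\Gamma\le X^2/10-qX/3\le-q^2/6$.

If $X\ge1$, then $q\ge\sqrt2-1$. Put $r=X^{-1/2}$. Bound $\log\cosh a$ by $a^2/2$ for $a\le1$ and by $a-1/2$ for $a\ge1$. This gives
$$\bar\Gamma\le-\frac16-\frac{1-q}{3(1+q)}+\frac{4r}{15}\le-\frac16-0.138r^2+\frac{4r}{15}.$$
Since $q^2=1-2qr^2\le1-0.828r^2$, we get
$$\bar\Gamma+0.075q^2\le-0.091+\tfrac4{15}r-0.2r^2<0.$$
This proves the claim. Comparing the sum over $S$ with the integral, we obtain for small $\delta$
$$\prod_{j\notin S}Z_j\le e^{0.064dq^2},\qquad\prod_{j\in S}Z_j\le h^{-N}e^{-0.074dq^2}.\tag{11}$$

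*Step 2: reduction to $S$.* Let $\rho_S$ be the cosine between $f_S$ and $\tilde f_S$, and put $Y=\sum_{j\notin S}f_j\tilde f_j/(\epsilon^2d)$. By (8) and (9),
$$|\rho|\le|\rho_S|+|Y|,\qquad|Y|\le C\delta^{10},\qquad1-\rho^2\ge(1-C\delta^{10})(1-\rho_S^2).\tag{12}$$
The last bound holds because deleting coordinates cannot increase the distance from $\tilde f$ to the line through $f$. Use the first two bounds when $|\rho_S|\le\delta$ and the last one otherwise. This gives
$$-\log(1-\rho^2)\le-(1+\delta/8)\log(1-\rho_S^2)+CY^2/\delta.\tag{13}$$

From now on, $\mathbf 1$ denotes the indicator of only the first condition in (9), for both samples. The truncation defining $f_S$ changes Gaussian densities by at most a factor $e^{\delta^{10}d}$. Therefore
$$\rho_S\text{ has density at most }C\sqrt N\,e^{\delta^{10}d}(1-t^2)^{(N-3)/2}.\tag{14}$$

It follows that
$$\mathbb E\big[\mathbf 1\,(1-\rho_S^2)^{-(1+\delta/2)d/2}\big]=O(1).\tag{15}$$
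Indeed, the range $|\rho_S|>\delta$ contributes $o(1)$ by (14). On $|\rho_S|\le\delta$, the integrand is at most $\exp((1-\delta/4)V^2/2)$, where $V=\langle f_S,\tilde f_S\rangle/(\epsilon\|f_S\|)$. Symmetric truncation does not increase Gaussian moment generating functions, so $\mathbb Ee^{tV}\le e^{t^2/2}$. This range therefore contributes at most $(\delta/4)^{-1/2}$.

*Step 3: the case $h\ge\delta$.* Let $\mathbb E_q$ denote expectation under the product law obtained by weighting with $M_q/\prod Z_j$. Under this law, $Y$ is independent of the coordinates in $S$.

Given $|u_j|$ and $|\tilde u_j|$, the product of their signs has mean $\tanh(q|u_j\tilde u_j|/h^2)$. Also $\mathbb E_q|u_j\tilde u_j|\le C$, since an idle pair is a normal pair conditioned on an event of probability above $1/2$. Hence $|\mathbb E_qf_j\tilde f_j|\le Cq\bar f_j^2$ for $j\notin S$. By (8) and Hoeffding's lemma, $Y$ has mean at most $Cq\delta^{10}$ in absolute value and variance proxy $C\delta^{10}/d$. So
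$$\mathbb E_qe^{CdY^2/\delta}\le2e^{\delta dq^2}.$$

For $j\in S$, let $R_j$ be the density of $(f_j,\tilde f_j)$ under the weighted law relative to the original one. Replacing $u_j,\tilde u_j$ by $\varsigma_jB_j,\tilde\varsigma_jB_j$ changes $\log M_q$ by at most $Cq\epsilon/\delta^3$. Thus $|\log R_j|\le Cq\delta^{27}$. Since $\mathbb E\log R_j\le0$, Hoeffding's lemma bounds the $L^{1+8/\delta}$ norm of $\prod R_j$ by $e^{\delta dq^2}$.

Now use $e^{\rho^2}\le(1-\rho^2)^{-1}$, then (13), then Hölder's inequality with exponents $1+\delta/8$ and $1+8/\delta$. Since $(1+\delta/8)^3\le1+\delta/2$, (15) gives
$$\mathbb E_q\big[\mathbf 1\,(1-\rho^2)^{-d/2}e^{\delta d\rho^2/16}\big]=O(e^{2\delta dq^2}).$$
Finally, $h^{d-N}\le\exp(C\delta\log(1/\delta)dq^2)$. The factor $e^{-0.01dq^2}$ from (11) absorbs these losses.

*Step 4: the case $h<\delta$.* Write
$$M_q(u_S,\tilde u_S)=h^{-N}\exp\Big(\frac{q\langle u_S,\tilde u_S\rangle}{1+q}-\frac{q^2\|u_S-\tilde u_S\|^2}{2h^2}\Big)\le h^{-N}e^{(1/3+C\delta)d}\,U^2,$$
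where $U=\exp(-\|u_S-\tilde u_S\|^2/(8h^2))$.

Bound one factor $U$ by $\prod_{\varsigma_j\ne\tilde\varsigma_j}e^{-B_j^2/(8\delta^2)}$. This depends only on the signs and has mean at most $2^{-N}e^{C\delta d}$.

For the other factor, use
$$9\|u_S-\tilde u_S\|^2\ge\|f_S-\tilde f_S\|^2\ge\epsilon^2d(1-\rho_S^2)$$
and $e^{-y}\le(D/y)^D$ with $D=(N-d-2)/2$. This gives
$$U\le\Big(\frac{h^2}{\epsilon^2(1-\rho_S^2)}\Big)^D.$$

The powers of $h$ combine to $h^{-2}$. By (12), the remaining power of $1-\rho_S^2$ is $-(N-2)/2$, which is integrable against (14). The signs are independent of $(f_S,\tilde f_S)$. With (11), the whole expression is at most
$$h^{-2}\exp\big((0.064+\tfrac13-\log2+C\delta\log(1/\delta))d\big)\le h^{-2}.\qquad∎$$

### B.3 From planted points to local minima

Write $\bar A=[B,G]$. With probability $1-o(1)$, all rows of $G$ have norm $O(\sqrt n)$, and
$$c\delta^2d\,I\preceq\bar A_{\mathcal A}'\bar A_{\mathcal A}\preceq Cd\,I,\qquad\Big\|\sum_{\rm idle}\omega_j\bar A_j'\bar A_j\Big\|\le C_p\kappa d.\tag{16}$$
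For the lower bound, apply (4) after projecting out $B_{\mathcal A}$. This gives $\|\bar A_{\mathcal A}(s,v)\|\ge c\delta\sqrt d\|v\|$. Combine it with $\|\bar A_{\mathcal A}(s,v)\|\ge\sqrt d(c|s|-C\|v\|)$. The idle bound follows from Lemma 1(b) on dyadic blocks.

By (16), $c\delta^2d\,I\preceq\nabla^2F\preceq Cd\,I$ wherever $sB+Gv$ is safe.

**Lemma 6.** *With probability $1-o(1)$, there is a probability measure $\mu$ on the unit sphere such that*
$$\iint e^{\delta d\langle v,\tilde v\rangle^2/32}\,d\mu(v)\,d\mu(\tilde v)\le n^C.\tag{17}$$
*For $\mu$-almost every $v$, there is $u\in\mathcal U$ with $\|Gv-u\|_\infty=O(n^{-0.2})$, and*
$$\|\nabla F(0,v)\|+|\langle B_{\mathcal A},\phi'(Gv)\rangle|=O(n^{0.4}),\qquad|\langle B_{\mathcal A},Gv\rangle|=O(\sqrt n\log n).\tag{18}$$

*Proof.* Put $\tau=n^{-4}$ and $\lambda=\sqrt{1-\tau^2}$. Draw $v$ uniformly from the sphere and $u$ from $\nu(\cdot\mid\mathcal U)$. Let $\hat f=f/\|f\|$, and let $P_v,P_f$ project onto the orthogonal complements of $v,f$. Define the planted matrix
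$$G^*=\lambda\big(uv'+P_fG^{(0)}P_v\big)+\tau G^{(1)},$$
where $G^{(0)},G^{(1)}$ are independent standard Gaussian matrices.

Given $(v,u)$, this is the law of a standard Gaussian matrix $W$ conditioned on two observations with independent standard Gaussian noises:
$$\lambda Wv+\tau\xi_1=u,\qquad\lambda P_vW'\hat f+\tau\xi_2=0\quad\text{in }v^\perp.$$
Let $\mathcal L_{v,u}$ be its density relative to the law of $W$. By Bayes' formula, $\mathbb E_W[\mathcal L_{v,u}\mathcal L_{\tilde v,\tilde u}]$ is the joint density of the two sets of observations divided by the product of their densities.

The first observations contribute $M_q(u,\tilde u)$, with $q=\lambda^2\langle v,\tilde v\rangle$. The parts of the second observations orthogonal to both $v$ and $\tilde v$ are independent of everything else. They form $d-2$ normal pairs with correlation $\lambda^2\rho$. The two remaining scalars have conditional covariance at least $\tau^2I$. Hence
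$$\mathbb E_W[\mathcal L_{v,u}\mathcal L_{\tilde v,\tilde u}]\le\tau^{-2}M_q(u,\tilde u)(1-\rho^2)^{-d/2}.$$

Let $\mathcal L$ be the average of $\mathcal L_{v,u}$ over $(v,u)$. Let $\mathcal M\ge1$ be the mean of $e^{\delta d(q^2+\rho^2)/16}$ over two independent draws from the posterior of $(v,u)$ given the matrix. The prior density of $q$ is at most $C\sqrt d\,h^{d-3}$, and $h\ge\tau$. Lemma 5 and $\nu(\mathcal U)\ge1/n$ therefore give
$$\mathbb E_W[\mathcal L^2\mathcal M]\le n^C.$$
Under the planted law, $\mathcal L<1/n$ has probability at most $1/n$. Markov's inequality now gives $\mathcal M(G^*)\le n^C$ with probability $1-o(1)$.

On this event, Jensen's inequality shows that the posterior means of $\langle v,\tilde v\rangle^2$ and $\rho^2$ are $O(\log n/n)$. These are the squared Frobenius norms of the posterior means of $vv'$ and $\hat f\hat f'$.

Talagrand's inequality [20] says that a law with density $\mathcal L$ relative to a standard Gaussian can be coupled to it with mean squared distance at most $2\mathbb E_W[\mathcal L\log\mathcal L]$. Here this is at most $2\log\mathbb E_W\mathcal L^2=O(\log n)$. So we can couple $G^*$ with $G$ such that $E=G-G^*$ satisfies $\|E\|_F\le\log n$ with probability $1-o(1)$.

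For this fixed $E$, the mean of $\|Ev\|^2+\|E'\hat f\|^2$ under the posterior given $G^*$ is $O(n^{-1/2}\log^3n)$. Thus, with probability $1-o(1)$, at least half of the posterior mass satisfies
$$\|Ev\|,\ \|E'\hat f\|\le n^{-0.2},\qquad\|G^*v-u\|_\infty,\ \|P_v(G^*)'\hat f\|\le n^{-3}.$$
The last two bounds come from the definition of $G^*$. Let $\mu$ be the law of $v$ under the posterior restricted to this set. Then (17) holds.

Put $\Delta=Gv-u$. We have $\|\Delta\|_\infty=O(n^{-0.2})$ and $\sum\omega_j\Delta_j^2=O(n^{-0.4})$. By (16) and Cauchy–Schwarz, replacing $\phi'(Gv)$ by $f$ changes $\nabla F(0,v)=\bar A'\phi'(Gv)$ and $\langle B_{\mathcal A},\phi'(Gv)\rangle$ by $O(n^{0.3})$. Moreover,
$$\|P_vG'f\|=O(n^{0.3}),\qquad v'G'f=\langle f,u\rangle+O(n^{0.3}).$$
Now (18) follows from (9) and (10). ∎

By (3), a true minimum must have exponentially small $s$ when $m$ is exponentially large. The last lemma reaches this precision by partly resampling one direction of $G$.

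**Lemma 7.** *Let $\eta=e^{-\delta d/300}$ and $C(\delta)n\le m\le\eta^{-1/2}$. With probability $1-o(1)$, there are $e^{c\delta d}$ points $v$ of norm $1+o(1)$, at mutual distance at least $1/5$, with the following properties. Each satisfies $\|\nabla F(0,v)\|=O(\sqrt n\,\eta)$, and $\nabla^2F\succeq c\delta^2d\,I$ within distance $\eta$ of $(0,v)$.*

*Proof.* Put $\hat B=B_{\mathcal A}/\|B_{\mathcal A}\|$ and $\theta=n^{-0.05}$. For an independent $\xi\sim\mathcal N(0,I_d)$, define
$$G^\xi=G+\hat B\zeta',\qquad\zeta=\theta\xi-(1-\sqrt{1-\theta^2})\,G'\hat B.$$
The matrix $G^\xi$ is again standard Gaussian, so it suffices to prove the lemma for its loss $F^\xi$. Fix $G$ and $\mu$ satisfying (16) and Lemma 6.

*Step 1: minimizing on $s=0$.* Fix $v$ as in Lemma 6, and let $\xi$ range over the convex set
$$\Xi_v=\{\|\xi\|<2\sqrt d,\ |\xi'v|<1\}.$$
There $\|\zeta\|=O(\theta\sqrt n)$ and $|\zeta'v|=O(\theta)$. Thus (16) persists for $G^\xi$, and (18) gives $\|\nabla F^\xi(0,v)\|=O(\theta\sqrt n)$.

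Every point within $n^{-0.51}$ of $v$ has a safe image under $G^\xi$. By strong convexity, $F^\xi(0,\cdot)$ has a unique critical point $v^\xi$ in this ball, and $\|v^\xi-v\|=O(\theta/\sqrt n)$. By the implicit function theorem, $v^\xi$ is $C^1$ in $\xi$.

*Step 2: the remaining derivative is almost linear.* Let $D_v(\xi)=\partial_sF^\xi(0,v^\xi)$. At $\xi=0$ we have $|\zeta'v|=O(\theta^2\log n)$, so the same estimates give $D_v(0)=O(n^{0.4}\log n)=o(\theta\sqrt n)$.

Write $y=G^\xi v^\xi$, $\Lambda=\operatorname{diag}(\phi_j''(y_j))$, and
$$e=\big((G^\xi)'\Lambda G^\xi\big)^{-1}(G^\xi)'\Lambda B.$$
Then $\|e\|\le C\delta^{-2}$. Differentiating $(G^\xi)'\phi'(y)=0$ and $D_v=B'\phi'(y)$ gives
$$\theta^{-1}\nabla_\xi D_v=\alpha\,v^\xi-\langle\hat B,\phi'(y)\rangle e,\qquad\alpha=(B-G^\xi e)'\Lambda\hat B.$$
By (18) and Step 1, $\langle\hat B,\phi'(y)\rangle=O(\theta)$.

The quantity $(B-G^\xi e)'\Lambda B$ is a Schur complement of $\nabla^2F^\xi$, so it lies in $[c\delta^2d,Cd]$. By (16), it differs from $\|B_{\mathcal A}\|\alpha$ by at most $C_p\kappa\delta^{-2}d$. Hence $\alpha$ is positive and of order $\sqrt n$.

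As $\xi$ varies in $\Xi_v$, the vector $y$ moves by $o(1)$ in the maximum norm. So does the diagonal of $\Lambda$, by Property 2, because $|y_j|\ge\epsilon/2$ for active $j$ and $B_j\ge1$ for idle $j$. The convergent dyadic sum behind (16) makes the rows $j>Rd$ uniformly negligible as $R\to\infty$. Therefore $\alpha=(1+o(1))\alpha_v$, where $\alpha_v$ is the value at $\xi=0$.

For $X_v=D_v/(\theta\alpha_v)$ we conclude, uniformly in $v$ and on $\Xi_v$, that
$$\nabla X_v=(1+o(1))\,v+o(n^{-1/2}),\qquad X_v(\xi)=\xi'v+o(1).\tag{19}$$
The second estimate follows by integrating the first from $0$ to $\xi$.

*Step 3: counting.* Let $\mathcal E_v=\{\xi\in\Xi_v:|X_v(\xi)|\le\eta\}$. Integrating along lines parallel to $v$ and using (19),
$$\mathbb P(\mathcal E_v)\ge(1-o(1))\frac{2\eta}{\sqrt{2\pi}}.$$

Suppose $|\langle v,\tilde v\rangle|\le1/2$. Intersect $\Xi_v\cap\Xi_{\tilde v}$ with a plane parallel to $v$ and $\tilde v$. On this convex set, the derivative of $(X_v,X_{\tilde v})$ is within $o(1)$ of a fixed well-conditioned matrix, so the map is injective. Changing variables gives
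$$\mathbb P(\mathcal E_v\cap\mathcal E_{\tilde v})\le(1+o(1))\frac{4\eta^2}{2\pi\sqrt{1-\langle v,\tilde v\rangle^2}}.$$

By (17), the overlap tends to zero in $\mu\otimes\mu$-measure. Pairs with overlap above $1/2$ in absolute value have mass at most $n^Ce^{-\delta d/128}=o(\eta^2)$. Chebyshev's inequality shows that $\mathcal V=\{v:\xi\in\mathcal E_v\}$ has $\mu(\mathcal V)\ge\eta/2$ with probability $1-o(1)$.

By the same overlap bound, each ball of radius $1/4$ has mass at most $n^Ce^{-\delta d/256}$. So $\mathcal V$ contains $e^{c\delta d}$ points at mutual distance at least $1/4$. For each of them,
$$\|\nabla F^\xi(0,v^\xi)\|=|D_v(\xi)|=O(\sqrt n\,\eta).$$
Moving from $(0,v^\xi)$ by at most $\eta$ changes each argument of $\phi_j$ by at most $\eta(m+O(\sqrt n))=o(1)$. The image stays safe, so the Hessian bound holds. The points $v^\xi$ have all the required properties. ∎

## Appendix C. Proof of the properties of the loss function

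For $g=g_{k,\gamma}$ and $t\ge0$,
$$g'=(t/g)^{k-1},\qquad g''=(k-1)\gamma^kt^{k-2}g^{1-2k},\qquad\psi''=(g')^2+(g-g(1))g''.$$
Property 1 holds because $g'>0$ for $t>0$. At infinity $\psi''\to1$, which is Property 2. At zero,
$$\psi''(t)/t^{k-2}\to(k-1)\gamma^{1-k}(\gamma-g(1))<0,$$
which is Property 3.

For Property 4, take $\gamma=1$, $k\ge6$ and $\delta=1/(16k)$.

- For $t\ge1$, we have $1/2\le g'\le1$ and $0\le(g-g(1))g''\le k(t-1)t^{-k-1}\le1$. So $1/4\le\psi''\le2$.
- For $1-\delta\le t\le1$, we have $g'\ge t^k/2\ge15/32$ and $|g-g(1)|g''\le\delta k=1/16$. So $0.15\le\psi''\le1$.
- For $t\le0.995$, we have $g'\le t^{k-1}$, $g''\le kt^{k-2}$ and $|g-g(1)|\le1/k$. So $|\psi''|\le2(0.995)^{k-6}t^4$.

Thus Property 4 holds with $p=6$ for all sufficiently large $k$.

Finally, fix any $k>5$ and let $g=(1-\vartheta)g_{k_1,1}+\vartheta g_{k,1}$, with $k_1>\max(k,6)$ and $0<\vartheta<1$. The argument above gives Properties 1–3 with order $k$. With $p=\min(k,6)$,
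$$|\psi''(t)|\le2\big(k_1(0.995)^{k_1-6}+k\vartheta\big)|t|^{p-2}\qquad(|t|\le0.995).$$
As $\vartheta\to0$, $\psi''$ converges uniformly to the second derivative of the profile of $g_{k_1,1}$, because $g'$ and $(1+t)g''$ are bounded for both components. Choosing $k_1$ large and then $\vartheta$ small gives Property 4 with $\delta=1/(16k_1)$. ∎
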